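\documentclass[a4paper,10pt]{article}
\title{On conjugate points and projective drifts in Zermelo's navigation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{$(\theenumi)$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
Serres proved that Zermelo's navigation problem in Euclidean space has no conjugate points when the drift is
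linear. We determine how far this theorem extends. A smooth drift on $\R^n$, $n\ge2$, is free of conjugate
points for every constant Euclidean metric if and only if it is a projective vector field
$X(q)=a+Bq+\sca{c}{q}q$. No growth or periodicity is assumed. This rigidity fails on a half-space, and it fails
if the eccentricity of the metrics is kept bounded. It follows from an estimate of order $1/\log R$ along
segments of length $2R$, and we show by examples that this order is optimal. If all smooth strongly convex
control sets are allowed, the same classification holds on every connected open set.
\end{abstract}

\section{Introduction}
The straight lines of a Euclidean space are the extremals of the time optimal problem $\dot q=u$, $|u|\le1$,
and they have no conjugate points. Zermelo's navigation problem (see \cite{cara}) adds a drift to this dynamics,
and a drift may focus the extremals. U.~Serres showed that a linear drift never does
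\cite[Theorem 3.4]{serres1}; the detailed proof is in \cite{serres2}. His hypothesis does not involve the metric,
so a linear drift is free of conjugate points for all Euclidean metrics at once. In this paper we find all the
drifts on $\R^n$ with this property.

Let $X$ be a smooth vector field on a connected open set $\Omega\subset\R^n$, $n\ge2$, and consider the time
optimal problem for
\begin{equation}\label{cs}
\dot q=X(q)+u,\quad q\in\Omega,\quad u\in U.
\end{equation}
A {\it control set} $U$ will always be a compact convex neighborhood of the origin whose boundary is smooth and
has positive Gaussian curvature. It is {\it Euclidean} if it is the unit ball of a scalar product on $\R^n$.
We say that $X$ has {\it property} (E) on $\Omega$ if, for every Euclidean control set, no normal extremal of
(\ref{cs}) has conjugate points. Equivalently, neither $X$ nor any of its images under linear changes of
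coordinates produces conjugate points for the standard metric. We call $X$ {\it projective} if
\begin{equation}\label{proj}
X(q)=a+Bq+\sca{c}{q}q
\end{equation}
for some vectors $a$, $c$ and some matrix $B$. These fields are the infinitesimal projective transformations.

Our main result (Theorem \ref{main}) is that {\it a smooth drift has property {\rm(E)} on $\R^n$ if and only if
it is projective}. Thus the theorem of Serres extends to the quadratic fields (\ref{proj}), and to no larger class
of smooth drifts on $\R^n$ that is invariant under linear changes of coordinates. For projective drifts we also
prove global optimality of the extremals, provided the system can stand still at one of the endpoints
(Theorem \ref{suff}).

The difficult half is the necessity of (\ref{proj}), which is not a local phenomenon. The drift
$q_n^2\,\partial/\partial q_1$ has property (E) on the half-space $q_n>0$, so $\R^n$ is the only convex domain on
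which the theorem is true. What we prove is that, along a segment of length $2R$ with $R$ large, property (E)
allows the maximal shear to grow only by a factor $1+5/\log R$ from the central segment of length $2$ to that of
length $4$ (Theorem \ref{log}). A factor of at least $1+1/(10\log R)$ does occur (Example \ref{sharp}).
The metrics must also be allowed to degenerate: with bounded eccentricity, even at all speeds, an
infinite-dimensional family of drifts has no conjugate points (Example \ref{ecc}). On the other hand, the
classification becomes local once non-Euclidean control sets are admitted (Theorem \ref{local}).

Affine drifts with a convex control set belong to the classical theory of linear time optimal problems
\cite{AS}; see \cite{DFP} for a recent treatment of planar navigation. For the vortex drift and the round metric,
Bonnard, Cots and Wembe \cite{BCW} conjectured the absence of conjugate points on numerical evidence.
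The closest rigidity results that we know are analogues of E.~Hopf's theorem: that of Serres \cite{serres3} for
Zermelo-like problems on closed surfaces, and that of Bialy and Polterovich \cite{BP} for Newton equations with
periodic potential. Hopf's method integrates a Riccati equation over the phase space, which is not possible for a
drift with arbitrary behavior at infinity. Instead we degenerate the metric to reach a one-dimensional Newton
equation, and apply a maximum principle to its return time. To our knowledge, neither the quadratic examples nor
the converse were known.

\section{Jacobi equation}
We identify vectors and covectors by the standard scalar product. Let $N(p)=\max_{u\in U}\sca{p}{u}$ be the
support function of $U$. For $p\ne0$ its Hessian $N''(p)$ is nonnegative, with kernel $\R p$ and image $p^\perp$.
The maximized Hamiltonian is $h(q,p)=\sca{p}{X(q)}+N(p)$. An {\it extremal} will always mean a normal one, that
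is, a solution with $h>0$ of
\begin{equation}\label{ham}
\dot q=X(q)+\nabla N(p),\quad \dot p=-A^*p,\qquad A=D_qX.
\end{equation}
The {\it Jacobi fields} along it are the solutions $(z,\eta)$ of the linearized system
\begin{equation}\label{jac}
\dot z=Az+N''(p)\eta,\quad \dot\eta=-A^*\eta-\sca{p}{D^2X(z,\cdot)}.
\end{equation}
The pair $(0,p)$ is a Jacobi field, and $\sca{p}{z}$ is constant for every Jacobi field.

As in \cite{serres1}, a time $T>0$ is {\it conjugate} to zero if the map $(t,p(0))\mapsto q(t)$, with $q(0)$ and
the value of $h$ fixed, is singular at $t=T$. Since $\sca{p}{\dot q}=h>0$, this happens exactly when there is a
Jacobi field with $z(0)=z(T)=0$ and $z\not\equiv0$.

Define a positive definite quadratic form on $p^\perp$ by
\begin{equation}\label{G}
G_p(x)=\max_{\eta}\big(2\sca{\eta}{x}-\sca{N''(p)\eta}{\eta}\big),
\end{equation}
so that $G_p(x)=\sca{\eta}{x}$ whenever $N''(p)\eta=x$. A {\it test field} along an extremal is a Lipschitz map
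$z:[0,T]\to\R^n$ with $z(0)=z(T)=0$ and $\sca{p}{z}\equiv0$. For such a field $\dot z-Az\in p^\perp$, and we set
\begin{equation}\label{Q}
Q(z)=\int_0^T\Big(G_p(\dot z-Az)-\sca{p}{D^2X(z,z)}\Big)\,dt.
\end{equation}
The integral of the first term is positive unless $z\equiv0$. The following lemma is the classical criterion of
Jacobi in our setting.

\begin{lemma}\label{index}
If $Q$ is positive on all nonzero test fields, then no time in $]0,T]$ is conjugate to zero. If $Q$ takes a
negative value, then some time in $]0,T[$ is conjugate to zero.
\end{lemma}

\begin{proof}
Let $(z,\eta)$ be a Jacobi field with $z(0)=z(T_1)=0$, $T_1\le T$. Extended by zero, $z$ is a test field.
On $[0,T_1]$ the integrand of (\ref{Q}) is the derivative of $\sca{\eta}{z}$, so $Q(z)=0$. This proves the first
assertion.

In a smooth frame of $p(t)^\perp$, $Q$ is a quadratic functional satisfying the strengthened Legendre condition.
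If it takes a negative value, Jacobi's theorem gives a nonzero solution $z$ of its Euler--Lagrange equation that
vanishes at $0$ and at some $T_1\in\,]0,T[$. Choose a smooth $\eta$ with $N''(p)\eta=\dot z-Az$. The
Euler--Lagrange equation says that $\dot\eta+A^*\eta+\sca{p}{D^2X(z,\cdot)}=\mu(t)p$ for some function $\mu$.
Then $(z,\eta-p\int_0^t\mu)$ solves (\ref{jac}).
\end{proof}

The drifts for which the second term of (\ref{Q}) always disappears are described by a classical fact of
projective geometry, whose proof we recall.

\begin{lemma}\label{alg}
The field $X$ is projective if and only if $\sca{p}{D^2_qX(z,z)}=0$ for all $q\in\Omega$ and all $p\perp z$.
\end{lemma}

\begin{proof}
For (\ref{proj}) we have $D^2X(z,z)=2\sca{c}{z}z$. Conversely, a quadratic map that is everywhere parallel to $z$
is $z$ times a linear form. Hence $\partial_i\partial_jX^k=c_i\delta^k_j+c_j\delta^k_i$ with smooth functions
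$c_i$. For $k\ne i$, equality of mixed derivatives gives $\partial_ic_i=\partial_k\partial_i^2X^k=0$ and
$\partial_kc_i=\partial_i\partial_k^2X^k=2\partial_ic_k$. Exchanging $i$ and $k$ we get $\partial_kc_i=0$.
So $c$ is constant and $X-\sca{c}{q}q$ is affine.
\end{proof}

\begin{theorem}\label{suff}
Let $X$ be projective, let $U$ be any control set, and let $(q,p)$ be an extremal on $[0,T]$.
\begin{enumerate}
\item The extremal has no conjugate points.
\item It is the only trajectory of $(\ref{cs})$ that goes from $q(0)$ to $q(T)$ in time $T$.
\item If $-X\in U$ at $q(0)$ or at $q(T)$, then it is globally time optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion $(i)$ follows from Lemmas \ref{index} and \ref{alg}. Let $u=\nabla N(p)$, and let $\tilde q$ be a
trajectory on $[0,T]$ issued from $q(0)$, with a measurable control $\tilde u$. Put $d=\tilde q-q$. Since
$X(\tilde q)-X(q)-Ad=\sca{c}{d}d$, we have
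\[
\frac{d}{dt}\sca{p}{d}=\sca{c}{d}\sca{p}{d}+\sca{p}{\tilde u-u}.
\]
The last term is negative wherever $\tilde u\ne u$. By variation of constants, $\sca{p(T)}{d(T)}<0$ unless
$\tilde u=u$ almost everywhere, which proves $(ii)$. In case $(iii)$, a faster trajectory could be completed by a
rest at one endpoint to a trajectory of duration $T$. This contradicts $(ii)$, because $\dot q$ never vanishes.
\end{proof}

\begin{example}
Let $n=2$ and let $U$ be the unit disc. Denote by $\tau$ a unit vector orthogonal to $p$. The field
$z_0=|p|\exp(\int\operatorname{div}X\,dt)\,\tau$ satisfies $\dot z_0=Az_0$. Substituting $z=\gamma z_0/j$ with
$j=|p|^{3/2}\exp(\int\operatorname{div}X\,dt)$, we obtain
\[
Q=\int_0^T(\dot\gamma^2-\kappa\gamma^2)\,dt,\qquad
\kappa=\frac{\sca{p}{D^2X(\tau,\tau)}}{|p|}-\frac{\ddot j}{j}.
\]
The Jacobi equation takes the normal form $\ddot\gamma+\kappa\gamma=0$, so $\kappa$ is the curvature of
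\cite{serres1}. For a projective drift, $j$ is a positive solution. The curvature itself need not have a sign:
for $X=(q_2,-4q_1)$ the function $j$ is periodic and nonconstant.
\end{example}

\section{Newton equation}
To detect a nonprojective drift we stretch the control set in one direction. Fix a point $q_0$, two orthonormal
vectors $\ee$, $\nu_0$, and an open interval $I$ such that $q_0+I\ee\subset\Omega$. We call
\begin{equation}\label{V}
V(y)=\sca{\nu_0}{X(q_0+y\ee)},\quad y\in I,
\end{equation}
a {\it transverse profile} of $X$, and its derivative $V'$ the {\it shear}. By Lemma \ref{alg}, $X$ is projective
if and only if all its transverse profiles are affine.

For a smooth function $k$ on $\R$, consider the system with one degree of freedom
\begin{equation}\label{one}
y'=k'(w),\quad w'=-V'(y),
\end{equation}
whose time we denote by $s$. Take a solution on a compact interval, along which $k''(w)>0$. For Lipschitz
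functions $\xi$ vanishing at both ends of this interval, put
\begin{equation}\label{Q0}
Q_0(\xi)=\int\Big(\frac{\xi'^2}{k''(w)}-V''(y)\,\xi^2\Big)\,ds.
\end{equation}
Given $\eps>0$, we write the covectors that are not parallel to $\ee$ as
\[
p=r(\nu+\eps^2w\,\ee),\qquad r>0,\quad |\nu|=1,\quad \nu\perp\ee,\quad w\in\R.
\]

\begin{lemma}\label{limit}
Let $U_\eps$ be control sets with support functions of the form $N_\eps(p)=r\,k_\eps(w)$. Assume that
$k_\eps-\eps^{-1}\to k$ as $\eps\to0$, locally uniformly with all derivatives. If $Q_0$ takes a negative value
along a solution of $(\ref{one})$, then for small $\eps$ problem $(\ref{cs})$ with control set $U_\eps$ has
conjugate points. They occur on arcs contained in a compact subset of $\Omega$ independent of $\eps$.
\end{lemma}

\begin{proof}
Put $\beta=\ee-\eps^2w\nu$ and let $\Pi$ be the orthogonal projection onto $\{\ee,\nu\}^\perp$. Then $p^\perp$
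is the orthogonal sum of $\R\beta$ and of the image of $\Pi$, and $\nabla w=\eps^{-2}\beta/r$. Differentiation gives
\[
\nabla N_\eps=(k_\eps-wk_\eps')\,\nu+\eps^{-2}k_\eps'\,\ee,\qquad
N_\eps''=\frac1r\Big(\eps^{-4}k_\eps''\,\beta\otimes\beta+(k_\eps-wk_\eps')\,\Pi\Big).
\]
Consequently, for $x$ in the image of $\Pi$,
\begin{equation}\label{Geps}
G_p(\alpha\beta+x)=r\Big(\frac{\eps^4\alpha^2}{k_\eps''}+\frac{|x|^2}{k_\eps-wk_\eps'}\Big).
\end{equation}
In the time $s=\eps^{-2}t$, system (\ref{ham}) reads
\[
q'=k'(w)\,\ee+o(1),\qquad (r\nu)'=o(1),\qquad w'=-\sca{\nu}{A\ee}+o(1),
\]
uniformly on compact sets in the variables $(q,r,\nu,w)$. Let $(y(s),w(s))$, $s\in[0,S]$, be the given solution
of (\ref{one}). The solution of (\ref{ham}) with initial data $(q_0+y(0)\ee,1,\nu_0,w(0))$ exists on $[0,S]$
for small $\eps$, and it converges uniformly to $(q_0+y(s)\ee,1,\nu_0,w(s))$. It is normal, since
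$h=\eps^{-1}+O(1)$.

Now take the test field $z=\xi(s)\beta$. As $\dot\beta=-(w\nu)'$ is bounded, $\dot z-Az$ is the sum of
$\eps^{-2}\xi'\beta$ and of a bounded vector of $p^\perp$. By (\ref{Geps}),
$G_p(\dot z-Az)=\xi'^2/k''(w)+o(1)$. Moreover $\sca{p}{D^2X(z,z)}=V''(y)\xi^2+o(1)$. Hence
$\eps^{-2}Q(z)\to Q_0(\xi)$, and Lemma \ref{index} applies.
\end{proof}

\begin{definition}
A smooth function $V$ on an open interval is nonfocusing if, for both choices of the sign, the form
$\int(\xi'^2\mp V''(y)\xi^2)\,ds$ is nonnegative along every compact arc of a solution of the Newton equation
$y''=\mp V'(y)$, for all $\xi$ vanishing at the ends of the arc.
\end{definition}

This property is preserved by invertible affine changes of $y$ and of $V$.

\begin{corollary}\label{newton}
If $X$ has property {\rm(E)} on $\Omega$, then all its transverse profiles are nonfocusing.
\end{corollary}

\begin{proof}
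Apply Lemma \ref{limit}, with $\nu_0$ and then with $-\nu_0$, to the ellipsoids with support functions
\begin{equation}\label{ell}
N_\eps(p)=\sqrt{\eps^{-2}r^2+\eps^{-5}\sca{p}{\ee}^2}=r\,\eps^{-1}\sqrt{1+\eps w^2}.
\end{equation}
Here $k(w)=w^2/2$.
\end{proof}

With general control sets we are free to choose $k$, and this already gives a local classification.

\begin{theorem}\label{local}
For a smooth drift $X$ on a connected open set $\Omega\subset\R^n$, $n\ge2$, the following are equivalent.
\begin{enumerate}
\item $X$ is projective.
\item Problem $(\ref{cs})$ has no conjugate points for any centrally symmetric control set.
\item For every affine field $Z$, the problem with drift $X+Z$ and the standard unit ball has no conjugate points.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{suff}, $(i)$ implies $(ii)$ and $(iii)$. Suppose that $X$ is not projective. Moving $q_0$ along a
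line and changing the signs of $\ee$ and $\nu_0$ if necessary, we find a transverse profile with $V'>0$ and
$V''>0$ on an interval $[-\delta,0]$.

To contradict $(ii)$ we prescribe the trajectory first. For $m>0$ and $|s|\le1$ let
\[
y(s)=-\delta\,\frac{\cosh ms}{\cosh m},\qquad w(s)=-\int_0^sV'(y).
\]
The function $w$ is odd and has negative derivative. So there is a smooth, even, compactly supported function
$\mu\ge0$ with $\mu(w(s))=-y''(s)/V'(y(s))$. Put $k(w)=\frac12\int|w-x|\,\mu(x)\,dx$. Then $k''=\mu$, $k'(0)=0$,
and $(y,w)$ solves (\ref{one}). For $\xi=1-|y'|/|y'(1)|$ we have
\[
Q_0(\xi)\le\frac{2\max_{[-\delta,0]}V'}{|y'(1)|}-\int_{-1}^1V''(y)\,\xi^2\,ds.
\]
The right-hand side tends to $-2V''(0)$ as $m\to\infty$; fix $m$ so that it is negative. The function
\[
r\,k(w)=\frac12\int\max\big(\eps^{-2}|\sca{p}{\ee}|,\,|x|r\big)\,\mu(x)\,dx
\]
is even and convex in $p$. It is smooth for $p\ne0$, because $k(w)$ is a constant multiple of $|w|$ for large
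$|w|$. Therefore $N_\eps=\eps^{-1}|p|+r\,k(w)$ is the support function of a centrally symmetric control set.
Since $|p|=r\sqrt{1+\eps^4w^2}$, Lemma \ref{limit} gives conjugate points.

To contradict $(iii)$, choose $Z$ so that $X+Z$ has the value $(\eps-1)\nu_0$ and zero differential at $q_0$.
For $\eps=0$ the point $(q_0,\nu_0)$ is an equilibrium of (\ref{ham}). There formula (\ref{Q}) gives
$Q(\xi\ee)=\int_0^T(\dot\xi^2-V''(0)\xi^2)\,dt$, which is negative for suitable $T$ and $\xi$. For small
$\eps>0$ the solution with the same initial data has $h=\eps>0$. By continuity, $Q$ is still negative on the
orthogonal projection of $\xi\ee$ onto $p^\perp$.
\end{proof}

\section{Rigidity}
We now study nonfocusing functions. Suppose that $V'>0$ on an open interval, and let $J$ be the image of this
interval. Put $\rho=(V^{-1})'$ on $J$ and $\rho=0$ outside $J$. For $E_0<E$ in $J$ define
\begin{equation}\label{T}
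T_{E_0}(E)=\int_{E_0}^E\frac{\rho(x)\,dx}{\sqrt{E-x}}.
\end{equation}
The solution of $y''=-V'(y)$ of energy $E$ that leaves the point $V^{-1}(E_0)$ to the right returns to it after
the time $\sqrt2\,T_{E_0}(E)$. The function $T_{E_0}$ is $\sqrt{E-E_0}$ times a smooth function, and Abel's
inversion formula reads
\begin{equation}\label{abel}
\pi\rho(E)=\int_{E_0}^E\frac{T_{E_0}'(x)\,dx}{\sqrt{E-x}}.
\end{equation}
We shall use the operators
\[
D_\pm f(E)=\int_0^\infty\frac{f(E)-f(E\mp x)}{x^{3/2}}\,dx.
\]
Up to a constant factor, they are the left and right Marchaud derivatives of order $1/2$; see \cite{SKM} for
these and for (\ref{abel}). Differentiating $T_{E_0}(E)=\int_0^{E-E_0}\rho(E-x)x^{-1/2}dx$ and integrating by
parts, we get
\begin{equation}\label{Tprime}
2T_{E_0}'(E)=\frac{2\rho(E)}{\sqrt{E-E_0}}+\int_0^{E-E_0}\frac{\rho(E)-\rho(E-x)}{x^{3/2}}\,dx
=D_+\big(\rho\,\mathbf 1_{[E_0,\infty[}\big)(E).
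\end{equation}
This quantity decreases to $D_+\rho(E)\in[-\infty,\infty[$ as $E_0$ decreases to $\inf J$. So $D_+\rho\ge0$ on $J$
if and only if all the functions $T_{E_0}$ are nondecreasing. The substitution $V(y)\mapsto-V(-y)$ replaces
$\rho(E)$ by $\rho(-E)$ and exchanges the roles of $D_+$ and $D_-$.

\begin{lemma}\label{return}
Let $V$ be nonfocusing and nonconstant on an open interval $I$. Then $V'$ has no zero. If $V'>0$, then
\begin{equation}\label{Dpm}
D_+\rho\ge0\quad\text{and}\quad D_-\rho\ge0\quad\text{on }J=V(I),
\end{equation}
and for all $y,y_0\in I$
\begin{equation}\label{chord}
|y-y_0|\le\pi\,\rho(V(y))\,|V(y)-V(y_0)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_0$ be a component of $\{V'\ne0\}$. We may assume that $V'>0$ on it, and we define $\rho$ and $T_{E_0}$
from the restriction of $V$ to $I_0$. Let $y(s,E)$ be the solution with $y(0)=V^{-1}(E_0)$ and
$y'(0)=\sqrt{2(E-E_0)}$, and let $S(E)=\sqrt2\,T_{E_0}(E)$ be its return time. The function
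$\xi=\partial y/\partial E$ solves $\xi''+V''(y)\xi=0$, with $\xi(0)=0$ and $\xi'(0)>0$. Differentiating the
identity $y(S(E),E)=y(0)$ gives $\xi(S)=|y'(S)|\,S'(E)$. If $S'(E)$ were negative, $\xi$ would vanish inside
$]0,S[$, and the form $\int_0^S(\xi'^2-V''\xi^2)\,ds$ would take negative values. Hence $T_{E_0}'\ge0$.

Suppose that $I_0\ne I$. By symmetry we may assume that the left endpoint $y_1$ of $I_0$ lies in $I$, so that
$V'(y_1)=0$. The constant $y_1$ solves both Newton equations for all time, and this forces $V''(y_1)=0$.
Letting $E_0$ decrease to $V(y_1)$, we see that the finite integral
\[
\int_{y_1}^{y}\frac{dx}{\sqrt{V(y)-V(x)}}
\]
is a nondecreasing function of $y\in I_0$. But it is at least $(y-y_1)/\sqrt{V(y)-V(y_1)}$, which tends to
infinity as $y\to y_1$. This contradiction shows that $I_0=I$.

Inequalities (\ref{Dpm}) now follow from (\ref{Tprime}) and symmetry. Finally, let $y_0<y$, $E_0=V(y_0)$ and
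$E=V(y)$. Formulas (\ref{abel}) and (\ref{T}) give
\[
\pi\rho(E)\ge\frac{T_{E_0}(E)}{\sqrt{E-E_0}}\ge\frac1{E-E_0}\int_{E_0}^E\rho=\frac{y-y_0}{E-E_0}.
\]
The case $y_0>y$ is symmetric.
\end{proof}

The order $1/2$ is special for the pair of inequalities (\ref{Dpm}), because
\begin{equation}\label{harm}
D_+\log|\cdot|\,(E)=0\quad\text{for }E>0.
\end{equation}
Indeed, the left-hand side equals $-2E^{-1/2}\int_0^\infty x^{-2}\log|1-x^2|\,dx$. The integrand has the
continuous primitive $(1-1/x)\log|1-x|-(1+1/x)\log(1+x)$, which tends to zero at both $0$ and $\infty$.
We can therefore imitate the usual proof that a positive superharmonic function in the plane is constant.
The same critical exponent appears in the recurrence of oscillating random walks with one-sided heavy-tailed
jumps \cite{kemp,MPW}.

\begin{theorem}\label{log}
Let $R\ge10^9$ and let $V$ be nonfocusing on $]-R,R[$, for instance a transverse profile of a drift with property
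{\rm(E)}. Then
\begin{equation}\label{harnack}
\max_{|y|\le2}|V'(y)|\le\Big(1+\frac5{\log R}\Big)\max_{|y|\le1}|V'(y)|.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{return} we may assume that $V'>0$ and $V(\pm1)=\pm1$. Let $m=\min_{[-1,1]}\rho=\rho(V(y_*))$, where
$|y_*|\le1$. The maximum on the right of (\ref{harnack}) is $1/m$. Since $\int_{-1}^1\rho=2$, we have $m\le1$.
Apply (\ref{chord}) with $y=y_*$. Adding the cases $y_0=1$ and $y_0=-1$ gives $m\ge1/\pi$. Letting
$y_0\to\pm R$ shows that $J$ contains $[-\Lambda,\Lambda]$, where $\Lambda=R/4<(R-1)/\pi-1$.

Put $\ell(E)=\log|E|$ for $|E|>1$ and $\ell(E)=-2$ for $|E|\le1$. For $E>1$, identity (\ref{harm}) yields
\[
D_+\ell(E)=\int_{-1}^1\frac{2+\log|x|}{(E-x)^{3/2}}\,dx>0.
\]
To see the sign, note that the numerator is negative only for $|x|<e^{-2}$, where its integral is
$-2e^{-2}>-0.3$. Its integral over $[1/2,1]$ exceeds $0.6$, and the weight $(E-x)^{-3/2}$ increases with $x$.
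Symmetrically, $D_-\ell(E)>0$ for $E<-1$.

We claim that the function
\[
f=\rho-m\,\frac{\log\Lambda-\ell}{\log\Lambda+2}
\]
is nonnegative on $\R$. This is clear for $|E|\le1$ and for $|E|\ge\Lambda$. On $1<|E|\le\Lambda$ the function is
continuous, and it has positive limits as $|E|\to1$. If it were negative somewhere, it would therefore attain a
negative global minimum at a point $E$ with $1<|E|<\Lambda$. At such a point $D_+f<0$ and $D_-f<0$, by the
definition of these operators. However, (\ref{Dpm}) and the inequalities for $\ell$ give $D_+f(E)>0$ if $E>1$,
and $D_-f(E)>0$ if $E<-1$. The claim follows.

In particular $\rho\ge m/\theta$ on $[-8,8]$, where
\[
\theta=\frac{\log\Lambda+2}{\log(\Lambda/8)}=1+\frac{2+\log8}{\log(R/32)}\le1+\frac5{\log R}\le2.
\]
As $m/\theta\ge1/(2\pi)>1/7$, the integrals of $\rho$ over $[1,8]$ and $[-8,-1]$ both exceed one. Thus $V$ maps
$[-2,2]$ into $[-8,8]$, and $V'\le\theta/m$ on $[-2,2]$.
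\end{proof}

\begin{corollary}\label{liouville}
A nonfocusing function on $\R$ is affine.
\end{corollary}

\begin{proof}
Fix $y_0$ and put $M(\lambda)=\max_{|y-y_0|\le\lambda}|V'(y)|$. Applying Theorem \ref{log} to $V(y_0+\lambda y)$
and letting $R\to\infty$, we get $M(2\lambda)\le M(\lambda)$ for all $\lambda>0$. Since $M$ is nondecreasing, it is
constant, that is, $|V'(y_0)|=\sup|V'|$. This holds for every $y_0$, so $V'$ is constant.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For a smooth drift $X$ on $\R^n$, $n\ge2$, the following are equivalent.
\begin{enumerate}
\item Problem $(\ref{cs})$ has no conjugate points for any Euclidean control set.
\item Problem $(\ref{cs})$ has no conjugate points for any control set.
\item $X(q)=a+Bq+\sca{c}{q}q$ for some vectors $a$, $c$ and some matrix $B$.
\end{enumerate}
If these conditions fail, then for every $\delta>0$ there are a Euclidean metric and an extremal arc with
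conjugate endpoints along which the norm of $X$ in this metric is less than $\delta$.
\end{theorem}

\begin{proof}
Theorem \ref{suff} shows that $(iii)$ implies $(ii)$, which contains $(i)$. If $(iii)$ fails, some transverse
profile, defined on the whole line, is not affine. By Corollary \ref{liouville} it is not nonfocusing. So the
ellipsoids (\ref{ell}) produce conjugate points for all small $\eps$, on arcs lying in a fixed compact set.
The field $X$ is bounded on that set, while the ellipsoids contain the ball of radius $\eps^{-1}$.
\end{proof}

In particular, a drift on $\R^n$ with $|X(q)|=o(|q|^2)$ at infinity has property (E) only if it is affine.
In this class the theorem of \cite{serres1} is already optimal, up to the addition of constants.

\section{Nonprojective drifts}
It remains to show the limits of Theorems \ref{log} and \ref{main}. For shear flows, the necessary conditions
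found above turn out to be sufficient.

\begin{theorem}\label{shear}
Let $V$ be smooth with $V'>0$ on an open interval $I$, and let $n\ge2$. The drift
$X=V(q_n)\,\partial/\partial q_1$ has property {\rm(E)} on $\{q_n\in I\}$ if and only if $(\ref{Dpm})$ holds.
\end{theorem}

\begin{proof}
Since $V$ is a transverse profile of $X$, necessity follows from Corollary \ref{newton} and Lemma \ref{return}.
Assume (\ref{Dpm}), and fix a Euclidean control set and an extremal arc. We show that $Q(z)>0$ for every nonzero
test field.

The components $p_1,\dots,p_{n-1}$ are constant, and the second term of (\ref{Q}) is $-p_1V''(q_n)z_n^2$.
There is nothing to prove if $p_1=0$ or $z_n\equiv0$. Otherwise, rescaling $p$ and changing $q$ into $-q$ if
necessary, we may assume that $p_1=1$. Completing the square, we write $N(p)=\sqrt{\alpha^2w^2+\gamma^2}$, where
$\alpha,\gamma>0$ are constants and $w$ differs from $p_n$ by a constant. Then $y=q_n$ and $w$ solve (\ref{one})
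in the time $t$, with $k(w)=\sqrt{\alpha^2w^2+\gamma^2}-\gamma$. Taking $\eta$ along the last axis in (\ref{G}),
we get $G_p(\dot z-Az)\ge\dot z_n^2/k''(w)$, whence $Q(z)\ge Q_0(z_n)$. By Jacobi's criterion, it suffices to find
a solution of the linearization of (\ref{one}) whose $y$-component has no zero on the arc.

If $w$ has no zero, $\dot y$ will do. Otherwise shift the time so that $w(0)=0$, and include our solution in the
family $y(t,E)$ with initial data $y=V^{-1}(E)$, $w=0$. These solutions are even in $t$, and
$\xi=\partial y/\partial E$ satisfies $\xi(0)=\rho(E)>0$. The quantity $k(w)+V(y)$ is conserved, so the point
$V^{-1}(E_0)$, $E_0<E$, is reached at the times $\pm S(E)$, where
\[
S(E)=\int_{E_0}^E\rho(x)\,\frac{W(E-x)}{\sqrt{E-x}}\,dx,\qquad W(x)=\frac{x+\gamma}{\alpha\sqrt{x+2\gamma}}.
\]
At these times $\xi=|\dot y|\,S'(E)$, so we only need $S'>0$. Substituting (\ref{abel}) and changing the order of
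integration gives
\[
\pi S(E)=\int_{E_0}^ET_{E_0}'(x)\,K(E-x)\,dx,\qquad K(x)=\int_0^1\frac{W(\lambda x)\,d\lambda}{\sqrt{\lambda(1-\lambda)}}.
\]
Both $W$ and $W'$ are positive on $[0,\infty[$, hence so are $K$ and $K'$. By (\ref{Dpm}) and (\ref{Tprime}) we have
$T_{E_0}'\ge0$, and $T_{E_0}'$ has positive integral over $[E_0,E]$. Therefore
\[
\pi S'(E)=K(0)\,T_{E_0}'(E)+\int_{E_0}^ET_{E_0}'(x)\,K'(E-x)\,dx>0.\qedhere
\]
\end{proof}

\begin{example}\label{half}
{\it Theorem \ref{main} fails on a half-space.} Take $V(y)=y^2$ on $y>0$. Then $\rho(E)=1/(2\sqrt E)$ is decreasing
on $J=\,]0,\infty[$, so $D_-\rho\ge0$. The functions $T_{E_0}(E)=\arccos\sqrt{E_0/E}$ are increasing, so
$D_+\rho\ge0$. Thus the nonprojective drift $q_n^2\,\partial/\partial q_1$ has property (E) on $\{q_n>0\}$.
Every convex open set other than $\R^n$ lies in a half-space, and so it carries a nonprojective drift with
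property (E).
\end{example}

\begin{example}\label{sharp}
{\it The order $1/\log R$ in Theorem \ref{log} is optimal, even among drifts with property {\rm(E)}.}
Let $R\ge10^9$ and
\[
L=\log(1+R^2),\qquad \rho_0(E)=2-\frac{\log(1+E^2)}L,\qquad \rho=\rho_0\,\mathbf 1_{]-R,R[}.
\]
On $J=\,]-R,R[$ we have $1<\rho\le2$. The inverse $V$ of the map $E\mapsto\int_0^E\rho$, $E\in J$, is therefore
smooth on an interval containing $]-R,R[$. Let us check (\ref{Dpm}). As $\rho$ is even, it is enough to consider
\begin{equation}\label{split}
D_+\rho(E)=D_+\rho_0(E)+\int_R^\infty\frac{\rho_0(x)\,dx}{(E+x)^{3/2}},\qquad |E|<R.
\end{equation}

The function $D_+\log|\cdot|$ vanishes on the positive half-line by (\ref{harm}), and it is clearly negative on
the negative half-line. Poisson's formula reads
\[
\log(1+E^2)=\frac2\pi\int_\R\frac{\log|E-x|}{1+x^2}\,dx.
\]
We may apply $D_+$ under this integral, because the integral defining $D_+\log|\cdot|\,(E)$ converges absolutely
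with a bound $C|E|^{-1/2}$. Hence $D_+\rho_0\ge0$.

For $x\ge R$ we have $\rho_0(x)\ge1-(2/L)\log(x/R)$. Consider the probability measure on $[R,\infty[$ proportional
to $(E+x)^{-3/2}dx$. For $s\ge0$, the set $\{\log(x/R)>s\}$ has measure
$\sqrt{(E+R)/(E+Re^s)}\le\sqrt2\,e^{-s/2}$. So the mean of $\log(x/R)$ is at most $2\sqrt2<L/2$, and the last
term of (\ref{split}) is positive.

By Theorem \ref{shear}, the drift $V(q_n)\,\partial/\partial q_1$ has property (E) on the slab $|q_n|<R$.
The function $V$ is odd, and it is convex for $y\ge0$, so $V(2)\ge2V(1)\ge1$. It follows that
\[
\frac{\max_{|y|\le2}V'}{\max_{|y|\le1}V'}=\frac{\rho(V(1))}{\rho(V(2))}
\ge1+\frac1{2L}\log\frac{1+V(2)^2}{1+V(1)^2}\ge1+\frac{\log(8/5)}{2L}\ge1+\frac1{10\log R}.
\]
\end{example}

Our last example shows that the stretching of the ellipsoids (\ref{ell}) cannot be avoided. By the
{\it eccentricity} of an ellipsoid we mean the ratio of its longest axis to its shortest.

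\begin{example}\label{ecc}
{\it There is $\delta>0$ with the following property. Let $M\ge1$, and let $Y$ be a smooth field on $\R^n$
supported in the closed unit ball, with $|Y|$, $|DY|$ and $|D^2Y|$ at most $\delta M^{-2}$. Then the drift
$X(q)=q+Y(q)$ has no conjugate points for any Euclidean control set of eccentricity at most $M$, whatever its size.}

A linear change of coordinates of norm one, whose inverse has norm at most $M$, reduces the claim to the case
where $M=1$ and $U$ is a round ball of some radius $v$. Then $G_p(x)=|p||x|^2/v$. For a nonzero test field put
$\zeta=|p|^{1/2}z$ and $\|\zeta\|^2=\int(|\dot\zeta|^2+|\zeta|^2)\,dt$. Since $A={\rm Id}+O(\delta)$, we have
\[
|p|^{1/2}(\dot z-Az)=\dot\zeta-\tfrac12\zeta+O(\delta|\zeta|).
\]
As $\int\sca{\dot\zeta}{\zeta}\,dt=0$, for small $\delta$ we obtain
\[
v\,Q(z)\ge\tfrac15\|\zeta\|^2-\delta v\int_{\mathcal T}|\zeta|^2\,dt,\qquad \mathcal T=\{t:|q(t)|\le1\}.
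\]
If $v\le6$, this is positive as soon as $\delta<1/30$.

Let $v>6$. Outside the unit ball $p/|p|$ is constant and $\ddot q=\dot q$, so the motion is monotone along a
straight line. An extremal that leaves the ball cannot come back, and $\mathcal T$ is an interval. On this interval
the function $\sca{p/|p|}{q}$ takes values in $[-1,1]$ and has derivative at least $v-3$. Hence $\mathcal T$ has
length at most $4/v$. Since $\max|\zeta|^2\le\|\zeta\|^2$, we get $v\,Q(z)\ge(\frac15-4\delta)\|\zeta\|^2>0$,
and Lemma \ref{index} excludes conjugate points.
\end{example}

\end{document}
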